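# The Approximability of Maximum FACTS Flow on Identical Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the difficulty of maximizing the load served by a Linear DC power network depends on the tuning range of its FACTS devices. We study networks of $m$ identical lines, each with capacity $1$ and a susceptance adjustable in $[1,\kappa]$, and write $\tau=(\kappa-1)/(\kappa+1)$. We give polynomial-time algorithms with approximation ratio $1+2\tau\sqrt{m/\kappa}$ in general, and $1+4\tau^2\sqrt{m/\kappa}$ for one generator and one load. Unless P = NP, both ratios are optimal up to an absolute constant factor when $\kappa=1+m^\gamma$ for any fixed rational $\gamma$. The second is also optimal in this sense for every fixed rational $\kappa>1$. In particular, for any fixed range, however narrow, the best achievable ratio is $\Theta(\sqrt m)$, an order that is attained by leaving the devices untuned.

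## 1 Introduction

A power network can be unable to meet its demand while most of its lines have spare capacity. Power divides among the available routes according to their susceptances, so one congested line can limit the whole system. *Flexible Alternating Current Transmission System* (FACTS) devices let the operator adjust susceptances within a given range. The *maximum FACTS flow* (MFF) is the largest load that can be served with their help.

Lehmann, Grastien and Van Hentenryck [1] proved that computing the MFF is strongly NP-hard, and that the same holds for line switching. They point out that their switching reduction works with identical lines. Their FACTS reduction does not. It combines fixed lines of many capacities with devices whose upper and lower limits differ by a factor of four, a ratio that no change of units can alter. Yet the range must matter. The problem is a linear program when the range is a single point, and an ordinary max flow problem when the range is unbounded [3,4]. Experiments use ranges between these extremes, such as $\pm30\%$ [3].

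This paper determines what happens in between. To isolate the effect of the range, we give all lines the same capacity and the same device, and we ask how well the MFF can be approximated. Published methods for general networks include mixed-integer programming, an alternating heuristic [3] and sequential linear programming [5]. We know of no earlier approximation guarantee in terms of the range, and of no hardness result for identical tunable lines. Related hardness results concern the approximation of switching [2] and the exact computation of extreme voltages in circuits with uncertain resistances [6].

Our contributions are organized as follows. Section 2 defines the problem. Section 3 analyzes three algorithms: leaving the devices untuned, solving one linear program, and solving one convex quadratic program. The linearization is in the spirit of Frolov, Backhaus and Chertkov [5]. Our estimates pass from energy to congestion as in Christiano et al. [7]. Section 4 proves the matching lower bound for one generator and one load. Its reduction uses FACTS devices as weak rectifiers whose combined output must balance a single Wheatstone bridge, and it loses only a constant factor against the algorithms. Section 5 shows that, when the range shrinks polynomially with the network size, many generators can make the problem strictly harder. Table 1 summarizes the results. The algorithms and reductions appear in the main text and are verified in the appendix.

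**Table 1.** Order of the best polynomial-time approximation ratio for $m$ identical lines with susceptance range $[1,1+m^\gamma]$, for fixed rational $\gamma$, assuming P ≠ NP.

| Range | One generator, one load | Any generators and loads |
|---|---|---|
| $\gamma\le-1/2$ | $1$ | $1$ |
| $-1/2<\gamma\le-1/4$ | $1$ | $m^{1/2+\gamma}$ |
| $-1/4<\gamma\le0$ | $m^{1/2+2\gamma}$ | $m^{1/2+\gamma}$ |
| $0<\gamma<1$ | $m^{(1-\gamma)/2}$ | $m^{(1-\gamma)/2}$ |
| $\gamma\ge1$ | $1$ | $1$ |

## 2 Problem Definition

We work in the Linear DC model of [1], with the convention that power flows from larger to smaller phase angles. All input numbers are rational.

### 2.1 Network Model

**Definition 1.** A *network* $\mathcal N$ is a connected simple graph with $m$ edges and two disjoint nonempty sets of nodes, the *generators* and the *loads*. Each edge $e$ has a *capacity* $C_e>0$ and *susceptance limits* $0<s_e\le t_e$. Its *tuning ratio* is $t_e/s_e$.

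**Definition 2.** For $\kappa>1$, a network is *$\kappa$-uniform* if every edge has capacity $1$ and susceptance limits $[1,\kappa]$.

Every network of identical tunable lines becomes uniform after a change of units. Throughout the paper,
$$\tau:=\frac{\kappa-1}{\kappa+1}.$$
An interval of ratio $\kappa$ consists of the values within relative distance $\tau$ of its midpoint.

### 2.2 Power Flow Equations

Orient the edges arbitrarily. A *flow* is a real vector $f$ indexed by the edges, and its *injection* at a node is the net flow leaving that node. A *circulation* is a flow whose injections all vanish. A *gradient* is a vector whose entry on each edge $(v,v')$ is $\theta_v-\theta_{v'}$, for some *phase angles* $\theta$. Gradients and circulations are orthogonal complements.

**Definition 3.** A *feasible solution* consists of susceptances $S_e\in[s_e,t_e]$, phase angles $\theta$ and a flow $f$ such that:

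1. every edge $e=(v,v')$ satisfies $f_e=S_e(\theta_v-\theta_{v'})$ and $|f_e|\le C_e$;
2. the injections are nonnegative at generators, nonpositive at loads and zero elsewhere.

Its *value* is the total injection at the generators.

The *reactance* of an edge is $r_e=1/S_e$. The *congestion* of a flow is $\operatorname{cong}(f):=\max_e|f_e|/C_e$. If a solution violates only the capacities, dividing $f$ and $\theta$ by the congestion makes it feasible.

### 2.3 Approximation Problem

**Definition 4.** $\mathrm{MFF}(\mathcal N)$ is the largest value of a feasible solution. An algorithm has *ratio* $\alpha$ if it always returns a feasible solution of value at least $\mathrm{MFF}(\mathcal N)/\alpha$.

Our uniform networks are assembled from bundles. A *$(w,L)$-bundle* between two nodes consists of $w$ internally disjoint paths of $L\ge2$ edges each. In any solution it acts like one edge with a susceptance in $[w/L,\kappa w/L]$. Every value in this interval is obtained by tuning all its edges alike, and the flow then divides evenly among the paths.

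*Example.* Let $B\ge2$ and $\kappa B$ be integers. Take a generator $g$, a load $l$, and two nodes $a,b$ joined by a single edge. Add $(B,B)$-bundles between $g,a$ and between $b,l$. Add $(B,\kappa B)$-bundles between $a,l$ and between $g,b$. This is a Wheatstone bridge with $m=2(\kappa+1)B^2+1$ edges. Tuning all four bundles to susceptance $1$ balances it and gives $\mathrm{MFF}=2B$.

If instead all edges have susceptance $1$ and $\theta_g=-\theta_l=V$, the edge $\{a,b\}$ carries $2V(\kappa-1)/(3\kappa+1)$. The value is then at most $2V\le3/\tau$. So for $\kappa\le3$, tuning can increase the load served by a factor $\Omega(\tau\sqrt m)$.

## 3 General Approximability

The algorithms of this section do not require identical lines. Let $\bar r_e$ be the midpoint of the reactance interval $[1/t_e,1/s_e]$, and define
$$\|x\|^2:=\sum_e\bar r_ex_e^2,\qquad W:=\frac{\sum_e\bar r_eC_e^2}{\min_e\bar r_eC_e^2}.$$
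Uniform networks have $W=m$. For any flows $x,y$ and any $\alpha\ge0$, the definitions give
$$\|x\|\le\alpha\|y\|\quad\Longrightarrow\quad\operatorname{cong}(x)\le\alpha\sqrt W\operatorname{cong}(y).\tag{1}$$

Fix injections $p$ that sum to zero. For reactances $r$, let $f(r)$ be the unique flow with injections $p$ such that $rf(r)$ is a gradient. Products of vectors are taken entrywise. Let $h:=f(\bar r)$ be the untuned flow. The *linearized flow* $\tilde f(r)$ is the unique flow with injections $p$ such that
$$\bar r\tilde f(r)+(r-\bar r)h$$
is a gradient. Each of these flows is found by solving a Laplacian system, and $\tilde f(r)$ is an affine function of $r$.

**Lemma 1.** *Suppose that all tuning ratios are at most $\kappa$. For all reactances $r$ within the limits, we have*

1. $\|f(r)-h\|\le\tau\|f(r)\|$;
2. $\|h\|\le\|f(r)\|\le\|h\|/\sqrt{1-\tau^2}$;
3. $\|f(r)-\tilde f(r)\|\le\tau^2\|f(r)\|$.

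The first algorithm leaves the devices untuned. It fixes the reactances at $\bar r$ and solves the remaining linear program.

**Theorem 1.** *If all tuning ratios are at most $\kappa$, leaving the devices untuned has ratio $1+\tau\sqrt W$.*

With one generator and one load, the injections are known up to a scalar, so we can linearize around the corresponding flow. The second algorithm lets $p$ send one unit from the generator to the load. It finds reactances $\hat r$ within the limits that minimize $\operatorname{cong}(\tilde f(r))$, which is a linear program. It returns the true flow $f(\hat r)$ divided by its congestion.

**Theorem 2.** *If there is one generator and one load and all tuning ratios are at most $\kappa$, the second algorithm has ratio*
$$1+\Big(1+\frac1{\sqrt{1-\tau^2}}\Big)\tau^2\sqrt W.$$

For instance, take uniform networks with one generator, one load and $\tau$ of order $m^{-1/3}$. By the example, tuning can gain a factor of order $m^{1/6}$. One linear program recovers a $1-O(m^{-1/6})$ fraction of the optimum.

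The third algorithm is meant for wide ranges. It computes an ordinary max flow from the generators to the loads. Among all flows $x$ with the same injections, it minimizes
$$\sum_e\bar r_e\Big(x_e^2+(\kappa-1)\big(|x_e|-C_e\big)_+^2\Big),\tag{2}$$
where $y_+=\max(y,0)$. This convex quadratic program can be solved exactly in polynomial time [8]. The algorithm reads off reactances and phase angles from the optimality conditions and divides the flow and the angles by the congestion.

**Theorem 3.** *If all tuning ratios are at least $\kappa$, the third algorithm has ratio $1+\sqrt{W/\kappa}$.*

**Corollary 1.** *On $\kappa$-uniform networks, the MFF can be approximated in polynomial time with ratio $1+2\tau\sqrt{m/\kappa}$. With one generator and one load, it can be approximated with ratio $1+4\tau^2\sqrt{m/\kappa}$.*

*Proof.* For $\kappa\le3$, use Theorems 1 and 2 with $\tau\le1/2$ and $\sqrt m\le\sqrt3\sqrt{m/\kappa}$. For $\kappa\ge3$, use Theorem 3 and $1\le2\tau\le4\tau^2$. ∎

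## 4 Hardness for Identical Lines

The choice networks of [1] force discrete decisions through congested edges. Such constraints go slack in a solution far below the optimum, so they do not directly yield a large gap. We obtain discrete decisions from convexity instead.

A device can be set high when its line carries power in a desired direction, and low otherwise. It thus behaves like a weak diode. Our building block uses this effect to turn differences between three phase angles into a net flow.

**Definition 5 (rectifier).** A *rectifier* is a star with three *input* leaves and one *output* leaf. Its centre has injection zero, and its four edges have susceptance limits $[1-\tau,1+\tau]$. Suppose that the inputs have phase angles $y=(y_1,y_2,y_3)$ and the output has angle $0$. The largest possible flow into the output is
$$P(y):=\max_{S\in[1-\tau,1+\tau]^4}\ \frac{S_0(S_1y_1+S_2y_2+S_3y_3)}{S_0+S_1+S_2+S_3}.$$
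We set $Q(y):=P(y)+P(-y)$ and $\psi:=Q(1,1,-1)$.

The largest flow that can be drawn out of the output is $P(-y)$. Hence $Q$ is the combined yield of two rectifiers with the same inputs, one delivering power and one drawing it. The yield is larger when the inputs disagree in sign.

**Lemma 2.** *For $0<\tau<1$ we have:*

1. *$P$ and $Q$ are convex and positively homogeneous, and $P(y+(d,d,d))\le P(y)+2|d|$;*
2. *$\psi$ is a piecewise rational function of $\tau$ with $1.7\tau\le\psi\le3\tau$;*
3. *for $\sigma\in\{-1,1\}^3$, $Q(\sigma)=\psi$ if $\sigma$ contains both signs, and $Q(\sigma)=1.5\tau\le0.9\psi$ otherwise.*

We reduce from *set splitting*. An instance is a list of $M$ three-element subsets of a ground set, with repetitions allowed. An assignment of signs to the elements *splits* a triple if the triple receives both signs. We call the instance *solvable* if some assignment splits every triple, and *far from solvable* if no assignment splits more than $29M/30$ triples. Guruswami [9] proved that distinguishing these cases is NP-hard, even with any constant above $19/20$ in place of $29/30$.

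**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\kappa>1$ be a fixed rational number, or let $\kappa=1+m^\gamma$ for a fixed rational $\gamma\in(-1/4,1)$. Unless P = NP, no polynomial-time algorithm has ratio $1+c\tau^2\sqrt{m/\kappa}$ on $\kappa$-uniform networks with one generator and one load.*

*Proof.* Replace the set splitting instance by two disjoint copies of itself, which preserves both cases. Let $M$ be the resulting number of triples, and let $d_i\ge1$ be the number of triples containing element $i$.

The encoding depends on a positive integer $w$ and an *amplitude* $\rho$. Here $\rho:=\tau$, while Section 5 uses $\rho:=1$. Define
$$K:=15000,\qquad B:=KMw,\qquad L:=\lceil\kappa B\rceil,\qquad u:=\frac{w(\kappa+1)}{2L}.$$
A $(w,L)$-bundle then has susceptance range $[(1-\tau)u,(1+\tau)u]$. Further define
$$\beta:=\frac{Mu\psi\rho}{2},\qquad t:=\frac{\kappa B}{L},\qquad L':=\Big\lceil\frac{B}{t+(1-10/K)\beta}\Big\rceil,\qquad s:=\frac B{L'}.$$

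The $\kappa$-uniform network $\mathcal N_*$ has a generator $g$, a load $l$ and three parts.

- *The bridge.* Nodes $a$ and $b$ are joined by a single edge. The two *short arms* are $(B,L')$-bundles between $g,a$ and between $b,l$. The two *long arms* are $(B,L)$-bundles between $a,l$ and between $g,b$.
- *The elements.* Each element $i$ has a node $v_i$, joined to $l$ by a $(Kd_iw,L)$-bundle.
- *The rectifiers.* Each triple $T$ has two nodes $a_T$ and $b_T$. Both are joined to the three nodes $v_i$ with $i\in T$. In addition, $a_T$ is joined to $a$ and $b_T$ to $b$. These eight connections are $(w,L)$-bundles.

We obtain $\mathcal N_1$ from $\mathcal N_*$ by joining each $v_i$ to $g$ with a $(Kd_iw,L)$-bundle.

A short arm has susceptance at least $s$ and a long arm has susceptance at most $t$, where $s-t$ is slightly less than $\beta$. So even the best tuning of the arms leaves a surplus at $a$ and a deficit at $b$. The rectifiers can remove both if all triples are split. If the instance is far from solvable, a constant fraction of the imbalance must cross the single edge $\{a,b\}$.

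For $B\ge K^2/(\tau\rho)$, the network has at most $24\kappa B^2$ edges, and we have
$$
\begin{aligned}
\text{solvable}&\ \Longrightarrow\ \mathrm{MFF}\ge B/2,\\
\text{far from solvable}&\ \Longrightarrow\ \mathrm{MFF}<100K^2/(\tau\rho).
\end{aligned}\tag{3}
$$
The gap is of order $\tau\rho\sqrt{m/\kappa}$, with no loss depending on $M$. The appendix verifies (3) and chooses $w$. ∎

The upper bound in (3) for $\mathcal N_1$ uses the capacity of only one edge, namely $\{a,b\}$. In the solvable case this edge carries no flow. The difficulty is therefore already present in controlling a single line.

**Corollary 2.** *Fix a rational $\kappa>1$. Given a $\kappa$-uniform network with one generator, one load and a designated edge, it is NP-hard to decide whether some feasible solution of positive value has no flow on that edge.*

## 5 Beyond a Single Generator

Theorem 2 needs the injections to be known up to a scalar. When they must be chosen as well, its quadratic dependence on $\tau$ cannot be achieved in general.

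**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\kappa=1+m^\gamma$ for a fixed rational $\gamma\in(-1/2,1)$. Unless P = NP, no polynomial-time algorithm has ratio $1+c\tau\sqrt{m/\kappa}$ on $\kappa$-uniform networks, even if there is only one load.*

*Proof.* For $\gamma\ge0$ we have $\tau\ge1/3$, and the claim follows from Theorem 4 after dividing its constant by $3$.

For $\gamma<0$, build $\mathcal N_*$ with amplitude $\rho:=1$ and declare every $v_i$ a generator. For each $i$, add a further generator $g_i$, joined to $g$ by a single edge and to $v_i$ by a $(w,L)$-bundle. Call the result $\mathcal N_2$.

In $\mathcal N_1$ the devices could move the angle of $v_i$ over only a $\tau$ fraction of the interval between $\theta_l$ and $\theta_g$. Now the generation at $v_i$ can move it over almost all of that interval. The angle cannot rise far above $\theta_g$, because $g_i$ cannot absorb power and its edge to $g$ has capacity $1$.

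If $\kappa\le2$, $M\le1/\tau$ and $B\ge K^2/\tau$, then $\mathcal N_2$ has at most $24\kappa B^2$ edges and satisfies (3) with $\rho=1$. The appendix treats both networks together. ∎

Outside the intervals for $\gamma$ in Theorems 4 and 5, the corresponding ratios of Corollary 1 are bounded by constants. This completes Table 1.

## 6 Conclusion

This paper determines, up to a constant factor, how well the maximum FACTS flow on identical lines can be approximated for every fixed range and every range $[1,1+m^\gamma]$ with rational $\gamma$. For narrow ranges and many generators, no polynomial-time algorithm has a substantially better worst-case ratio than leaving the devices untuned, unless P = NP. For one generator and one load, a single linearization gives the best possible order. For wide ranges, a single convex quadratic program does.

Some questions remain open. With many generators, our matching lower bound needs $\tau$ to be polynomially small or bounded below by an absolute constant. Between these cases, our upper and lower bounds can differ by a factor of order $1/\tau$. We have also made no attempt to optimize the constant $c$, which is very small.

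Finally, our hard networks have nodes of large degree and need not be planar. Transmission networks have small degrees and are nearly planar, and it would be useful to know how much these properties improve the ratios for identical lines.

## References

1. Lehmann, K., Grastien, A., Van Hentenryck, P.: The complexity of switching and FACTS maximum-potential-flow problems. arXiv:1507.04820 (2015)
2. Lehmann, K., Grastien, A., Van Hentenryck, P.: The complexity of DC-switching problems. arXiv:1411.4369 (2014)
3. Lehmann, K., Bent, R., Pan, F.: Maximizing electrical power supply using FACTS devices. arXiv:1507.05541 (2015)
4. Ba, Q., Savla, K.: Robustness of DC power networks under weight control. arXiv:1609.02179 (2016)
5. Frolov, V., Backhaus, S., Chertkov, M.: Reinforcing power grid transmission with FACTS devices. arXiv:1307.1940 (2013)
6. Huang, L.P., Bryant, R.E.: Intractability in linear switch-level simulation. IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems 12 (1993)
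7. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: STOC (2011). arXiv:1010.2921
8. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics 20 (1980)
9. Guruswami, V.: Inapproximability results for set splitting and satisfiability problems with no mixed clauses. Algorithmica 38 (2004)

## A Proofs

### Proof of Lemma 1

We have $|r_e-\bar r_e|\le\tau\bar r_e$ for all $e$. Suppose that $z$ is a circulation and that $\bar rz+(r-\bar r)y$ is a gradient. Orthogonality and the Cauchy–Schwarz inequality give
$$\|z\|^2=-\sum_e(r_e-\bar r_e)y_ez_e\le\tau\|y\|\,\|z\|,$$
so $\|z\|\le\tau\|y\|$.

Write $f=f(r)$ and $\tilde f=\tilde f(r)$. For part 1, take $z=f-h$ and $y=f$. Then $\bar rz+(r-\bar r)y=rf-\bar rh$, which is a gradient.

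Since $\bar rh$ is a gradient and $f-h$ is a circulation, $\|f\|^2=\|h\|^2+\|f-h\|^2$. Together with part 1, this gives part 2.

For part 3, take $z=f-\tilde f$ and $y=f-h$. Then
$$\bar rz+(r-\bar r)y=rf-\big(\bar r\tilde f+(r-\bar r)h\big)$$
is a gradient. Hence $\|f-\tilde f\|\le\tau\|f-h\|\le\tau^2\|f\|$. ∎

### Proof of Theorem 1

Let $f$ be the flow of an optimal solution, and let $h$ be the untuned flow with the same injections. Lemma 1 and (1) give $\operatorname{cong}(h)\le1+\tau\sqrt W$. Dividing $h$ by this bound yields a feasible solution with reactances $\bar r$ and the required value. ∎

### Proof of Theorem 2

The largest feasible value for reactances $r$ is $1/\operatorname{cong}(f(r))$. Let $r^*$ be optimal and put $\lambda=\operatorname{cong}(f(r^*))$. By Lemma 1,
$$\|f(r^*)-\tilde f(r^*)\|\le\tau^2\|f(r^*)\|,\qquad
\|f(\hat r)-\tilde f(\hat r)\|\le\frac{\tau^2\|h\|}{\sqrt{1-\tau^2}}\le\frac{\tau^2\|f(r^*)\|}{\sqrt{1-\tau^2}}.$$
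The first bound, (1) and the choice of $\hat r$ give
$$\operatorname{cong}(\tilde f(\hat r))\le\operatorname{cong}(\tilde f(r^*))\le\lambda+\lambda\tau^2\sqrt W.$$
By the second bound and (1), passing from $\tilde f(\hat r)$ to $f(\hat r)$ adds at most $\lambda\tau^2\sqrt W/\sqrt{1-\tau^2}$ to the congestion. ∎

### Proof of Theorem 3

Let $x$ minimize (2). The objective is continuously differentiable, and its derivative at $x$ is orthogonal to all circulations. So the vector with entries
$$(1-\tau)\bar r_e\big(x_e+(\kappa-1)\operatorname{sgn}(x_e)(|x_e|-C_e)_+\big)$$
is a gradient. Each entry equals $r_ex_e$ for some $r_e$ between $(1-\tau)\bar r_e$ and $\kappa(1-\tau)\bar r_e=(1+\tau)\bar r_e$. These reactances lie within the limits, because all tuning ratios are at least $\kappa$.

The max flow respects the capacities, so the minimum of (2) is at most $\sum_e\bar r_eC_e^2$. The term of edge $e$ is at least $\kappa\bar r_e(|x_e|-C_e)_+^2$. Hence $\operatorname{cong}(x)\le1+\sqrt{W/\kappa}$. The value of $x$ equals the max flow value, which is at least the MFF. ∎

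### Proof of Lemma 2

$P$ is a maximum of linear functions. It is therefore convex, positively homogeneous and subadditive, and so is $Q$. The definition gives $P(d,d,d)\le2|d|$, which completes part 1.

Let $\varphi(x):=x+\tau|x|$. This strictly increasing function is the largest flow on a rectifier edge with angle difference $x$. If the centre has angle $z$, the flow into the output is at most
$$\min\Big\{\varphi(z),\ \sum_{k=1}^3\varphi(y_k-z)\Big\}.$$
The first term increases with $z$ and the second decreases. At the point $z^*$ where they agree, giving each edge its largest flow satisfies conservation at the centre. Hence $P(y)=\varphi(z^*)$. Solving for $z^*$ gives
$$P(1,1,1)=\tfrac34(1+\tau),\qquad P(-1,-1,-1)=-\tfrac34(1-\tau),\qquad P(1,1,-1)=\frac{(1+\tau)(1+3\tau)}{4+2\tau},$$
$$P(-1,-1,1)=\begin{cases}\dfrac{(1-\tau)(3\tau-1)}{4-2\tau}&\text{if }\tau\le1/3,\\[2mm]\dfrac{(1+\tau)(3\tau-1)}{4}&\text{if }\tau\ge1/3.\end{cases}$$
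Thus $Q(1,1,1)=1.5\tau$, and
$$\frac\psi\tau=\frac{7-3\tau^2}{4-\tau^2}\quad(\tau\le1/3),\qquad\frac\psi\tau=\frac{11+14\tau+3\tau^2}{8+4\tau}\quad(\tau\ge1/3).$$
The first expression decreases from $7/4$ to $12/7$, and the second increases from $12/7$ to $7/3$. This proves part 2. Part 3 follows because $Q$ is invariant under permuting its arguments and under negating all of them. ∎

### Proof of Theorems 4 and 5

We treat $\mathcal N_1$, with $\rho=\tau$, and $\mathcal N_2$, with $\rho=1$, together. We assume $B\ge K^2/(\tau\rho)$. For $\mathcal N_2$ we also assume $\kappa\le2$ and $M\le1/\tau$. For a vector $y$ indexed by the elements, $y_T$ denotes its restriction to the triple $T$.

**Parameters.** From $\kappa B\le L\le(\kappa+1)B$ and Lemma 2 we obtain
$$\frac12\le t\le1,\qquad\frac1{2K}\le Mu\le\frac1K,\qquad\frac{0.4\,\tau\rho}K\le\beta\le\frac2K.\tag{4}$$
Put $q=t+(1-10/K)\beta$, so that $q\le2$ and $L'=\lceil B/q\rceil$. Then
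$$q\ge s\ge\frac{q}{1+q/B}\ge q-\frac4B.$$
Since $4/B\le4\tau\rho/K^2\le10\beta/K$, it follows that
$$(1-20/K)\beta\le s-t\le(1-10/K)\beta.\tag{5}$$
In particular $t<s\le2$, $1\le s+t\le3$ and $2\le L'\le L$.

Call the bundle paths of length $L$ *long paths*. As $\sum_id_i=3M$, their number is at most $2B+8Mw+6KMw\le9B$. A long path has susceptance at most $\kappa/L\le1/B$. The network has at most
$$9BL+2BL'+1+3M\le12BL\le24\kappa B^2$$
edges.

**Case 1: the instance is solvable.** Use a splitting assignment on the first copy and its negation on the second. The resulting assignment $\sigma$ splits all triples, and exactly half of them have two positive signs. Therefore
$$\sum_TP(\sigma_T)=\sum_TP(-\sigma_T)=M\psi/2.$$
Let $V:=B/2$ and $A:=\rho V(s-t)/\beta$. By (5), $0<A\le(1-10/K)\rho V$. Set
$$\theta_g=V,\qquad\theta_l=-V,\qquad\theta_a=\theta_b=0,\qquad\theta_{v_i}=\sigma_iA.$$

Tune the short arms to $s$ and the long arms to $t$. The arms leave a surplus of $(s-t)V$ at $a$ and an equal deficit at $b$. Tune the rectifier at $a_T$ to draw $uAP(-\sigma_T)$ from $a$, and the rectifier at $b_T$ to deliver $uAP(\sigma_T)$ to $b$. Each of the two totals is $uAM\psi/2=(s-t)V$. So $a$ and $b$ have injection zero, with no flow on $\{a,b\}$.

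The rectifier centres have angles in $[-A,A]$. Let $J_i$ be the net flow from $v_i$ into its $2d_i$ rectifier bundles. Each of these has susceptance at most $2u$, so $|J_i|\le8d_iuA$.

In $\mathcal N_1$, tune the bundles from $v_i$ to $g$ and to $l$ to $Kd_iu(1+\lambda_i)$ and $Kd_iu(1-\lambda_i)$ respectively. Their net flow into $v_i$ is $2Kd_iu(\lambda_iV-\sigma_iA)$. This equals $J_i$ for
$$\lambda_i=\frac1V\Big(\sigma_iA+\frac{J_i}{2Kd_iu}\Big).$$
The tuning is within the limits, since $|\lambda_i|\le(1+4/K)A/V\le\tau$.

In $\mathcal N_2$, set $\theta_{g_i}=V$ and tune the remaining bundles to the midpoints of their susceptance ranges. Then $g_i$ injects $u(V-\sigma_iA)\ge0$, and $v_i$ injects
$$Kd_iu(V+\sigma_iA)+J_i-u(V-\sigma_iA)\ge d_iu(10V-8V-2V)=0.$$

In both networks all angles lie in $[-V,V]$, so the injections at $g$ and $l$ have the correct signs. A long path carries at most $2V/B=1$. A short arm carries $sV\le B$, divided evenly among its $B$ paths. The single edges carry nothing. The solution is therefore feasible, and its value is at least $(s+t)V\ge B/2$.

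**Case 2: the instance is far from solvable.** Take any feasible solution.

*Step 1: the range of the angles.* If a node with nonnegative injection has the smallest angle, all its neighbours have the same angle. By connectivity, the only load $l$ has the smallest angle. Likewise, some generator has the largest. Shift the angles so that $\theta_g=-\theta_l=V\ge0$.

The angles at the two ends of an edge differ by at most $1$. Thus $|\theta_a-\theta_b|\le1$, and in $\mathcal N_2$ also $\theta_{g_i}\le V+1$. Since $g_i$ is a generator, at most one unit flows from $v_i$ to $g_i$. Hence $\theta_{v_i}\le\theta_{g_i}+L/w\le V+1+3KM$ in $\mathcal N_2$. In $\mathcal N_1$ the largest angle is $V$. So in both networks,
$$\text{all angles lie in }[-V,\ V+4K/\tau].\tag{6}$$

We claim that $V\le4K^2/(\tau\rho)$. In Steps 2–4 we assume the opposite and derive a contradiction. Under this assumption, (6) bounds all angles by $(1+1/K)V$ in absolute value. Put
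$$\omega:=\max(|\theta_a|,|\theta_b|),\qquad X:=(1+1/K)\rho V+\omega\le3V.$$

*Step 2: the nodes $v_i$, $a_T$ and $b_T$ have angles in $[-X,X]$.* For $\mathcal N_2$ this is immediate, since $\rho=1$. For $\mathcal N_1$, suppose that the largest angle $x$ among these nodes exceeds $\max(\tau V,\omega)$.

A rectifier centre with angle $x$ would send a positive flow to its output and receive nothing from its inputs, which is impossible. A node $v_i$ with angle $x$ receives nothing from the rectifiers. As $x\le V$, its net inflow from $g$ and $l$ is at most
$$Kd_iu\big((1+\tau)(V-x)-(1-\tau)(V+x)\big)=2Kd_iu(\tau V-x)<0,$$
which is also impossible. So $x\le\max(\tau V,\omega)\le X$. The smallest angle is handled symmetrically.

*Step 3: what the bridge requires.* Let $D_a$ be the net flow from $a$ into the rectifiers, and let $D_b$ be the net flow from the rectifiers into $b$. Step 2 and (4) give
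$$|D_a|,\ |D_b|\le M\cdot2u\cdot2X\le4X/K.\tag{7}$$

If $\theta_b>V-1$, then $b$ sends at least $s(2V-1)\ge V-1/2$ to $l$. It receives at most $1$ from $g$, at most $1$ from $a$, and at most $12V/K$ from the rectifiers. This is impossible for $V>4K^2$. So $\theta_b\le V-1$, and both $\theta_a$ and $\theta_b$ lie in $[-V,V]$.

Conservation at $a$ and $b$, with the capacity of $\{a,b\}$, now gives
$$
\begin{aligned}
D_a&\ge s(V-\theta_a)-t(V+\theta_a)-1=(s-t)V-(s+t)\theta_a-1,\\
D_b&\ge s(V+\theta_b)-t(V-\theta_b)-1=(s-t)V+(s+t)\theta_b-1.
\end{aligned}\tag{8}
$$
Adding these inequalities and using (5) and $|\theta_a-\theta_b|\le1$ yields
$$D_a+D_b\ge2\beta V(1-20/K)-5.\tag{9}$$

By (7) and (8), both $-\theta_a$ and $\theta_b$ are at most $1+4X/K$. Hence $\omega\le2+4X/K$. Substituting the definition of $X$ and solving for $\omega$ gives
$$\omega\le3+5\rho V/K.\tag{10}$$

*Step 4: what the rectifiers can supply.* Put $y_i:=\theta_{v_i}-\theta_b$. By Step 2 and (10),
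$$|y_i|\le X+\omega\le Y:=(1+11/K)\rho V+6.$$
The definition of $P$ gives $D_b\le u\sum_TP(y_T)$. Since $|\theta_a-\theta_b|\le1$, part 1 of Lemma 2 gives $D_a\le u\sum_TP(-y_T)+2Mu$.

The function $\sum_TQ(y_T)$ is convex, so its maximum over the cube $|y_i|\le Y$ is attained at $y=Y\sigma$ for some sign assignment $\sigma$. Every assignment leaves at least $M/30$ triples unsplit. By part 3 of Lemma 2,
$$\sum_TQ(y_T)\le YM\psi\Big(1-\frac1{300}\Big)=YM\psi\Big(1-\frac{50}K\Big).$$
Using $Mu\psi\rho=2\beta$, $Mu\le1/K$ and $\psi\le3$, we obtain
$$D_a+D_b\le2\beta V\Big(1-\frac{50}K\Big)\Big(1+\frac{11}K\Big)+\frac{20}K\le2\beta V\Big(1-\frac{39}K\Big)+1.$$
Comparison with (9) gives $38\beta V/K\le6$. By (4), this implies $V<K^2/(\tau\rho)$, a contradiction. The claim follows.

*Step 5: the value.* By the claim and (6), any two angles differ by at most $9K^2/(\tau\rho)$. Consider the set consisting of $b$, $l$ and the inner nodes of the short arm between them. It contains the only load and no generator, so its net inflow is the value of the solution. Power enters it only through $\{a,b\}$ and through long paths. There are at most $9B$ long paths, each of susceptance at most $1/B$. The value is therefore at most
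$$1+\frac{81K^2}{\tau\rho}<\frac{100K^2}{\tau\rho}.$$
This proves (3).

**Choice of the size.** Let $c_0:=1/(4000K^2)$ and $R:=\sqrt{m/\kappa}$. We choose the number of edges $m$ so that
$$R\ge10KM,\qquad\tau\rho R\ge1/c_0,\qquad\text{and, for }\mathcal N_2,\quad M\le1/\tau.$$
These conditions hold for some $m$ polynomial in $M$:

- For fixed $\kappa$, this is immediate.
- For $0\le\gamma<1$, we have $\tau\ge1/3$ and $R\ge m^{(1-\gamma)/2}/2$.
- For $\gamma<0$, we have $\kappa\le2$ and $m^\gamma/3\le\tau\le m^\gamma$. Then $\tau\rho R$ has order $m^{1/2+2\gamma}$ for $\mathcal N_1$ and $m^{1/2+\gamma}$ for $\mathcal N_2$. These exponents are positive in the stated intervals, and $1/\tau$ grows polynomially with $m$.

When $\kappa=1+m^\gamma$, we take $m$ to be a perfect power whose exponent is the denominator of $\gamma$, so that $\kappa$ is rational.

Let $w$ be the largest integer with $24\kappa(KMw)^2\le m$. Then $w\ge1$ and $B\ge R/10\ge K^2/(\tau\rho)$. Attach a dangling path to $l$ to bring the number of edges to exactly $m$. This path carries no flow, and the whole construction takes polynomial time.

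Suppose that an algorithm has ratio $1+c_0\tau\rho R$, which is at most $2c_0\tau\rho R$. On a solvable instance it returns a value of at least
$$\frac{R/20}{2c_0\tau\rho R}=\frac{100K^2}{\tau\rho}.$$
By (3), it distinguishes solvable instances from those that are far from solvable. Both theorems follow with $c=c_0/3$. ∎

### Proof of Corollary 2

Use $\mathcal N_1$ with $B\ge K^2/\tau^2$. If the instance is solvable, Case 1 gives a solution of positive value with no flow on $\{a,b\}$. Conversely, any such solution can be multiplied by an arbitrarily large factor without violating the capacity of $\{a,b\}$. For $\mathcal N_1$, Case 2 bounds the value using no other capacity. So no such solution exists if the instance is far from solvable. ∎
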